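# Minimax Rates for the Joint Variation Explained in Probabilistic JIVE with More Subjects than Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data integration studies often report the proportion of variation in one dataset that is shared with another. In probabilistic JIVE (ProJIVE), this proportion can fail to be identifiable when the joint and individual loadings are linearly dependent. We determine how accurately it can be estimated when they are separated by a given acute angle. We consider $n$ subjects and two Gaussian datasets with $p$ features each, isotropic noise, fixed ranks, and joint signals at least of the order of the noise and of the individual signals. For $p$ at most a small constant multiple of $n$, we find the minimax relative error up to constants, as a function of $n$, $p$, the signal strength and the angle. When the signal strength and angle are fixed and $p$ is proportional to $n$, the rate is $n^{-1/(4s+2)}$, where $s$ is the individual rank. The lower bound comes from an explicit chain of weak individual components. The matching estimator extrapolates ridge regressions with negative penalties. A third dataset restores the rate $n^{-1/2}$ without any condition on the angle.

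## 1 Introduction

When several types of data are measured on the same subjects, a basic question is how much of their variation is shared. Joint and Individual Variation Explained (JIVE) answers it by splitting each dataset into joint, individual and noise terms (Lock et al., 2013; Feng et al., 2018). Murden et al. (2026) introduced ProJIVE, a Gaussian model for this decomposition that builds on probabilistic PCA (Tipping and Bishop, 1999) and inter-battery factor analysis (Browne, 1979). Their Theorem 1 describes which parameters give the same distribution for two datasets. It shows that variation can leak between the joint and individual terms when their loadings are linearly dependent. The joint variation explained, $R_{Jk}^2$, may then be unidentifiable.

That theorem does not say how much data is needed when $R_{Jk}^2$ is identifiable, and existing minimax theory for JIVE has a different target. Yang and Ma (2025) and Song et al. (2026) study the joint score subspace, and the latter give its sharp two-dataset rate for comparable ranks. That rate depends on the angle between the individual *score* spaces of the two datasets, and it assumes that every component is strong. Leakage depends on the angle between joint and individual *loadings* within a dataset. Cox (2024) studies nearly unidentified factor models with one or two factors in fixed dimension.

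Our problem is closer to estimating explained variance in regression (Verzelen and Gassiat, 2018; Kong and Valiant, 2018), where moment matching gives lower bounds when features outnumber subjects. Exponents that depend on the number of components are also familiar from finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020). We know of no earlier minimax rate for $R_{Jk}^2$.

We find this rate for fixed ranks, isotropic noise, joint signals that are not weak, and $p\le c_0n$ features per dataset. Leakage turns out to limit accuracy even when the loadings are far from dependent. Suppose they are known to be at least $45^\circ$ apart, the signal strength is fixed, and $p$ is proportional to $n$. Then no method, including maximum likelihood, has worst-case relative error of smaller order than $n^{-1/6}$ with one individual component, or $n^{-1/18}$ with four. Both rates are attainable.

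Section 2 gives the model, the minimax rate and an estimator that attains it. Section 3 constructs the example behind the lower bound. Section 4 treats three or more datasets, and Section 5 discusses limitations. The Supporting Information contains all proofs.

## 2 Methods

### 2.1 The ProJIVE model

For subjects $i=1,\dots,n$ and datasets $k=1,\dots,K$, we observe
$$x_{ik}=W_{Jk}z_i+W_{Ik}b_{ik}+\epsilon_{ik}\in\mathbb R^p. \tag{1}$$
Here $z_i\sim\mathcal N(0,I_r)$, $b_{ik}\sim\mathcal N(0,I_s)$ and $\epsilon_{ik}\sim\mathcal N(0,\sigma_k^2I_p)$ are all independent. We take $K=2$ except in Section 4, and we assume $m:=r+s<p$. The subject index is dropped when it is not needed.

Write $\Sigma_k=W_{Jk}W_{Jk}^\top+W_{Ik}W_{Ik}^\top$, $\mathbf C_k=\Sigma_k+\sigma_k^2I$ and $\mathbf C_{12}=W_{J1}W_{J2}^\top$. Our target is the joint variation explained in the first dataset,
$$R^2=R_{J1}^2=\|W_{J1}\|_F^2/\operatorname{tr}\mathbf C_1 .$$

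Let $\|\cdot\|$ be the operator norm and $|\cdot|$ the Euclidean norm. Fix $\kappa\ge2$. The class $\Theta(\lambda,\theta)$ consists of the parameters $\Phi$ for which every dataset satisfies
$$\lambda I\preceq W_{Jk}^\top W_{Jk}\preceq\kappa\lambda I,\qquad \|W_{Ik}\|^2\le\kappa\lambda,\qquad 1\le\sigma_k^2\le\kappa, \tag{2}$$
$$\operatorname{dist}\{v,\operatorname{Col}(W_{Ik})\}\ge\theta|v|\quad\text{for all }v\in\operatorname{Col}(W_{Jk}). \tag{3}$$
Thus $\lambda$ is the joint signal strength, and $\theta$ is a lower bound on the sine of the smallest angle between the loading spaces. As in the original model, individual components may be arbitrarily weak.

### 2.2 Identifiability of the joint variation

Condition (3) rules out exact leakage. Let $^+$ denote the pseudoinverse.

**Lemma 1.** *If $\Phi\in\Theta(\lambda,\theta)$ with $\lambda,\theta>0$, then*
$$W_{Jk}^\top\Sigma_k^+W_{Jk}=I\qquad\text{and}\qquad\|\Sigma_k^+W_{Jk}\|^2\le(\lambda\theta^2)^{-1}.$$

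The proof is in Appendix A. It follows that $\|W_{J1}\|_F^2=\operatorname{tr}(\mathbf C_{12}\Sigma_2^+\mathbf C_{12}^\top)$. Since $\sigma_2^2$ is the smallest eigenvalue of $\mathbf C_2$, this identifies $R^2$. The formula also shows why estimation is hard: it inverts signal eigenvalues that may be too small to detect.

### 2.3 The minimax rate

Define
$$\omega=\max\left\{\Big(\frac{\theta^4}{p}\Big)^{\frac1{4s+2}},\ n^{-\frac1{4s}},\ p^{-\frac1{4s-2}}\right\},\qquad 
\delta=\min\left\{1,\ \frac1{\sqrt n}+\frac{\omega}{\lambda\theta^2}\sqrt{\frac pn}\right\}.$$

**Theorem 1.** *Let $K=2$. Fix $r,s\ge1$, $\kappa\ge2$, $\theta_0\in(0,1)$ and $\alpha\in(0,1/2)$. There are constants $c_0,c_1,c_2>0$, depending only on these, such that the following hold whenever $\lambda\ge1$, $0<\theta\le\theta_0$ and $r+s<p\le c_0n$.*

1. *Every positive estimator $\hat R^2$ satisfies*
$$\sup_{\Phi\in\Theta(\lambda,\theta)}\mathbb P_\Phi\{|\log(\hat R^2/R^2)|\ge c_1\delta\}\ge\tfrac12-\alpha .$$
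*This remains true if it is known that $\sigma_1^2=\sigma_2^2=1$ and that both individual ranks equal $s$.*

2. *The estimator of Section 2.4 satisfies*
$$\sup_{\Phi\in\Theta(\lambda,\theta)}\mathbb P_\Phi\{|\log(\hat R^2/R^2)|>c_2\delta\}\le\alpha .$$

The proof is in Appendices C and D. We note four consequences within the range of the theorem.

(i) *Fixed signal strength and angle.* Here $\delta\asymp p^{s/(2s+1)}/\sqrt n$. Root-$n$ estimation is impossible once $p\to\infty$, and $p\asymp n$ gives $n^{-1/(4s+2)}$. The joint rank does not affect the exponent.

(ii) *Fixed signal strength and dimension.* Here $\delta\asymp\min\{1,n^{-1/2}\theta^{-2}\}$. Angles of order $n^{-1/4}$ already prevent uniform consistency.

(iii) *Consistency.* As $n\to\infty$, uniformly consistent estimation in relative error is possible if and only if
$$\lambda\theta^2\gg\sqrt{p/n}\,\max\{n^{-1/(4s)},\,p^{-1/(4s-2)}\}.$$
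Indeed, the contributions $T_1,T_2$ of the first two terms of $\omega$ to $\delta$ satisfy $T_1^{2s+1}=T_2^{2s}/\lambda$. For comparison, two loading vectors of squared length $\lambda$, at an angle with sine $\theta$, give a second signal eigenvalue of order $\lambda\theta^2$. PCA sees that eigenvalue only at order $\sqrt{p/n}$ or above (Paul, 2007). For large $p$, the joint variation can be estimated well below this level.

(iv) *Strong signals.* If $\lambda\theta^2\ge\sqrt p$, then $\delta\asymp n^{-1/2}$. Holding $R^2$ fixed as $p$ grows, as in the simulation design of Murden et al. (2026), gives $\lambda\gtrsim p$. The rate is then parametric at any fixed angle.

### 2.4 An estimator that attains the rate

Put $\gamma=\sqrt{p/n}$, and let $L$ be a large constant chosen in Appendix D. Form three disjoint groups of $n'=\lfloor n/3\rfloor$ subjects. Sample covariances are uncentered and have divisor $n'$.

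**Step 1.** From group 1, let $\hat\sigma_k^2$ be the mean of the $p-m$ smallest sample eigenvalues of dataset $k$. Let $B_1,B_2\in\mathbb R^{p\times r}$ hold the leading $r$ pairs of sample canonical directions, scaled to unit sample variance. Treat these as fixed and set $y_k=B_k^\top x_k$. For $\{k,l\}=\{1,2\}$, each parameter $\Phi$ then defines
$$U_k=\operatorname{Cov}(x_k,y_l),\qquad \Psi_k(\zeta)=\operatorname{Var}(y_l)-U_k^\top(\Sigma_k+\zeta I)^{-1}U_k\quad(\zeta>0).$$

**Step 2.** Let $S$ be the sample covariance of $(x,y)=(x_k,y_l)$ in group 2. For $j=1,\dots,2m+1$, put $t=\hat\sigma_k^2-jL\gamma$ and compute
$$\hat h=1-\frac{\operatorname{tr}\{S_{xx}(S_{xx}-tI)^{-1}\}}{n'},\qquad
\hat\zeta_{kj}=\hat\sigma_k^2-\frac t{\hat h},\qquad
\hat\Psi_{kj}=\frac{S_{yy}-S_{yx}(S_{xx}-tI)^{-1}S_{xy}}{\hat h}.$$
Also let $T(\Phi)$ be the block diagonal matrix with blocks $\operatorname{Var}\{(y_1^\top,y_2^\top)^\top\}$ and $U_1^\top U_1/\lambda$. Its estimate $\hat T$ uses the group 2 sample covariance for the first block. For the second, it takes one factor $U_1$ from the sample covariance of group 2 and the other from group 3.

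**Step 3.** Among $\Phi\in\Theta(\lambda,\theta)$ with $\|T(\Phi)-\hat T\|<L/\sqrt n$, choose $\hat\Phi$ to minimize
$$\max_{k,j}\|\Psi_k(\hat\zeta_{kj})-\hat\Psi_{kj}\|$$
to within $1/(\lambda\sqrt n)$. Report $\|\hat W_{J1}\|_F^2$ divided by the total sample variance of dataset 1. If any step is undefined, report 1. Searching a countable dense subset makes the choice measurable.

Step 2 is ridge regression with the negative penalty $-t$, and $\hat h$ is the correction used in generalized cross-validation (Golub et al., 1979). Step 3 extrapolates the rational function $\Psi_k$ toward $\zeta=0$, in the spirit of Cook and Stefanski (1994).

## 3 A least favorable example

### 3.1 Design

Let $d=p-r$. Take an orthonormal basis of $\mathbb R^p$ consisting of $e_0,\dots,e_d$ and $r-1$ further vectors. The further vectors, multiplied by $\sqrt\lambda$, are the last $r-1$ joint loadings in both datasets. Set $\sigma_k^2=1$.

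For $\eta>0$, put $\mu=(1-\theta_0^2)\eta/(s\theta^2)$ and $\Delta=\mu/(s+1)$. Define the chain
$$a_1=\sqrt\mu\,e_0-\sqrt\eta\,e_1,\qquad a_j=\sqrt\eta\,(e_{j-1}-e_j)\quad(2\le j\le s),\qquad a_{s+1}=\sqrt\eta\,e_s .$$
These vectors are linearly independent, and their mean is $\bar a=\sqrt\mu\,e_0/(s+1)$. Hence
$$\sum_{j=1}^{s}a_ja_j^\top+\eta\,e_se_s^\top=\Delta\,e_0e_0^\top+\sum_{j=1}^{s+1}(a_j-\bar a)(a_j-\bar a)^\top, \tag{4}$$
and the last sum has rank $s$. We define two types of dataset.

- **Type 0.** The first joint loading is $\sqrt\lambda\,e_0$, and $W_I=[a_1,\dots,a_s]$.
- **Type 1.** The first joint loading is $\sqrt{\lambda+\Delta}\,e_0$, and $W_IW_I^\top$ is the last sum in (4).

Let $\Phi_{01}$ give the two datasets types 0 and 1, and let $\Phi_{10}$ give them types 1 and 0.

### 3.2 Results

The two parameters have the same cross-covariance. By (4), their within-dataset covariances differ only by $\pm\eta e_se_s^\top$, at the far end of the chain. Yet their values of $\|W_{J1}\|_F^2$ differ by $\Delta\asymp\eta/\theta^2$. The next lemma shows that the far end is hard to find when the orientation of the chain is unknown.

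**Lemma 2.** *Let $s+10\le d\le n$, $g\ge0$ and $0<\rho:=\eta\sqrt{n/d}\le1$. Let $M_0$ and $M_1=M_0+\eta e_se_s^\top$ be positive semidefinite tridiagonal $d\times d$ matrices, of norm at most $4\eta$, that vanish outside the leading $s\times s$ block. Draw $n$ independent pairs with*
$$\xi_i\sim\mathcal N(0,1),\qquad v_i\mid\xi_i\sim\mathcal N(g\xi_ie_1,\ I+M_h).$$
*Let $\mathcal L_h$ be the law of $(\xi_i,Ov_i)_{i\le n}$, where $O$ is an independent Haar orthogonal matrix. Then, with $q=\min(1,ng^2/d)$ and a constant $c(s)$ depending only on $s$,*
$$\operatorname{TV}(\mathcal L_0,\mathcal L_1)\le c(s)\big(\rho+\sqrt d\,q\,\rho^{2s-1}\big).$$

The proof is in Appendix B. Each additional link multiplies the second term by $\rho^2$, which is the source of the exponent in Theorem 1. We follow the chain by bidiagonalizing the data, as Dumitriu and Edelman (2002) do for pure noise. Tracking the overlap gained at each step is an idea from query lower bounds for PCA (Simchowitz et al., 2018). Here we also show that the data left after $s$ steps are nearly pure noise, so the bound applies to every test.

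## 4 Three or more datasets

With three datasets, the cross-covariances alone determine the joint variation. This is a matrix form of the classical three-indicator identity in factor analysis (Anderson and Rubin, 1956), and it removes the slow rate.

**Theorem 2.** *Let $K\ge3$, and take the class of parameters satisfying (2), with no angle condition. For fixed $r,s,\kappa,\alpha$, and for $\lambda\ge1$ and $r+s<p\le c_0n$, both bounds in Theorem 1 hold with $\delta=n^{-1/2}$, the upper bound for the estimator in Appendix E.*

The proof is in Appendix E. The extra dataset must load on all $r$ joint scores, as (2) requires.

## 5 Discussion

For two datasets, identifiability of the joint variation can be a poor guide to its precision. Individual components that are too weak to appear in a scree plot can still limit every estimator of $R^2$. In the setting of Theorem 1, the size of this effect is now known up to constants. Strong signals or a third dataset remove it.

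The results have several limitations. We assume Gaussian data, isotropic noise, equal dimensions and $p\le c_0n$. The loss is relative error, and $R^2$ is itself small when $\lambda\ll p$. The constants depend on the ranks and on $\theta_0$, so the class with exactly orthogonal loadings is not covered by the lower bound. Our example uses weak individual components, and the rate may be faster if all of them are known to be strong. The estimator needs the class parameters, and we make no claim about its running time.

It remains open whether the ProJIVE maximum likelihood estimator, or a bias-corrected version, attains the rate. Adaptation to an unknown angle and the case $p>n$ are also open.

# Supporting Information

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $r,s,\kappa,\theta_0,\alpha$. In Appendix B they depend only on $s$. We write $\nu=n^{-1/2}$, $\gamma=\sqrt{p/n}$ and $\tau=\lambda\theta^2$. Other notation introduced in an appendix is local to it.

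## A Proof of Lemma 1

Drop the index $k$, and let $P$ project onto $\operatorname{Col}(W_I)^\perp$. By (2) and (3), $W_J^\top PW_J\succeq\tau I$. Put $V=PW_J(W_J^\top PW_J)^{-1}$.

Then $W_J^\top V=I$ and $W_I^\top V=0$, so $\Sigma V=W_J$. The columns of $V$ lie in $\operatorname{Col}[W_J,W_I]=\operatorname{Col}(\Sigma)$, so $V=\Sigma^+W_J$. Finally, $V^\top V=(W_J^\top PW_J)^{-1}\preceq I/\tau$. ∎

## B Proof of Lemma 2

We may assume that $\rho$ is below a small constant, since otherwise the bound is trivial. Note that $\eta\le\rho$. We first work with the unrotated data and write $M=M_h$.

### B.1 Revealing the data in stages

Put $w_0=(\xi_i)_{i\le n}$ and $\beta_0=ge_1$. Multiply $[v_1,\dots,v_n]$ on the right by an orthogonal matrix, determined by $w_0$, whose first column is $w_0/|w_0|$. Call the result $[u_0,X_0]$. Given $w_0$, its columns are independent with covariance $I+M$. The first has mean $|w_0|\beta_0$, and the others have mean zero.

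For $j=1,\dots,s$, set
$$f_j=u_{j-1}/|u_{j-1}|,\qquad F_j=[f_1,\dots,f_j],\qquad P_j=I-F_jF_j^\top,\qquad w_j=X_{j-1}^\top f_j .$$
Multiply $P_jX_{j-1}$ on the right by an orthogonal matrix, determined by $w_j$, whose first column is $w_j/|w_j|$. Call the result $[u_j,X_j]$. The vectors $f_j$ are orthonormal.

Let $\Gamma_j=I+F_j^\top MF_j$, let $\iota$ be the last coordinate vector of $\mathbb R^j$, and define
$$\phi_j=(\iota^\top\Gamma_j^{-1}\iota)^{-1},\qquad \beta_j=P_jMF_j\Gamma_j^{-1}\iota,\qquad N_j=P_j(M-MF_j\Gamma_j^{-1}F_j^\top M)P_j .$$
For fixed $F_j$ and $v\sim\mathcal N(0,I+M)$, the covariance of $v$ given $F_j^\top v$ is $P_j+N_j$. Gaussian conditioning and induction therefore give the following.

- Given $w_0,u_0,\dots,w_{j-1},u_{j-1}$, the entries of $w_j$ are independent $\mathcal N(0,\phi_j)$.
- Given also $w_j$, the columns of $[u_j,X_j]$ are independent Gaussians with covariance $P_j+N_j$. The first has mean $|w_j|\beta_j$, and the others have mean zero.

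Here $1\le\phi_j\le1+4\eta$. The matrix $N_j$ is positive semidefinite, with rank at most $s$ and norm at most $4\eta$. Call $(w_0,u_0,\dots,w_{s-1},u_{s-1},w_s)$ the *transcript* and $[u_s,X_s]$ the *remainder*.

### B.2 Overlaps with the chain

Write $\|Z\|_4=(\mathbb E\|Z\|^4)^{1/4}$, and let $\Pi$ be a fixed orthogonal projection of rank at most $s$. Conditionally on the past and $w_j$, the variable $|u_j|^2$ stochastically dominates $\chi^2_{d-j}$. Since $d-j\ge10$, the conditional moments satisfy
$$\mathbb E|u_j|^{-8}\lesssim d^{-4},\qquad \mathbb E|\Pi u_j|^8\lesssim|w_j|^8|\Pi\beta_j|^8+1 .$$
The vector $\beta_j$ is determined before $w_j$ is drawn. Applying Cauchy–Schwarz and then averaging over $w_j$ gives, for $0\le j<s$,
$$\|\Pi f_{j+1}\|_4\lesssim\sqrt{n/d}\,\|\Pi\beta_j\|_4+d^{-1/2}. \tag{5}$$

Let $\Pi_j$ project onto $\operatorname{span}(e_{j+1},\dots,e_s)$. For $j\ge1$ we have $\Gamma_j^{-1}\iota=\iota-\Gamma_j^{-1}F_j^\top Mf_j$, and hence
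$$|\beta_j|=|P_j(I-MF_j\Gamma_j^{-1}F_j^\top)Mf_j|\lesssim\eta|\Pi_0f_j|. \tag{6}$$
By (5) and $|f_1|=1$, we have $\|\Pi_0f_1\|_4\lesssim\sqrt q+d^{-1/2}$. Iterating (5) and (6) gives
$$\|\Pi_0f_s\|_4\lesssim\sqrt q\,\rho^{s-1}+d^{-1/2}. \tag{7}$$

Because $M$ is tridiagonal, $\Pi_{j+1}M=\Pi_{j+1}M\Pi_j$. Thus
$$\Pi_{j+1}P_jMF_j=\Pi_{j+1}M\Pi_jF_j-(\Pi_{j+1}F_j)F_j^\top MF_j ,$$
so $|\Pi_{j+1}\beta_j|\lesssim\eta\|\Pi_jF_j\|$. By (5),
$$\|\Pi_{j+1}F_{j+1}\|_4\lesssim\|\Pi_jF_j\|_4+d^{-1/2}.$$
Since $\Pi_1\beta_0=0$, induction gives $\|\Pi_jF_j\|_4\lesssim d^{-1/2}$ for $1\le j<s$. Put $o_j=|F_j^\top e_s|$. We have shown, under either hypothesis, that
$$\|o_j\|_4\lesssim d^{-1/2}\quad(j<s),\qquad \|o_s\|_4\lesssim\sqrt q\,\rho^{s-1}+d^{-1/2}. \tag{8}$$

### B.3 The transcript

Fix the past and change $M_0$ to $M_1$. In norm, $\Gamma_j$ changes by $\eta o_j^2$ and $MF_j$ changes by $\eta o_j$. So $\phi_j$ changes by $O(\eta o_j^2)$ and $\beta_j$ by $O(\eta o_j)$. The covariance of $u_j$ changes by $O(\eta)$ in Frobenius norm, and $\beta_0$ does not change.

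All conditional covariances are between $I$ and $(1+4\eta)I$ on their common support. The chain rule for Kullback–Leibler divergence and (8) bound the divergence between the two transcripts by a constant times
$$\eta^2+n\eta^2\sum_{j<s}\mathbb E\,o_j^2+n\eta^2\sum_{j\le s}\mathbb E\,o_j^4\ \lesssim\ \rho^2+d\,q^2\rho^{4s-2}.$$
By Pinsker's inequality, their total variation distance is $O(\rho+\sqrt d\,q\rho^{2s-1})$.

### B.4 The remainder

Condition on the transcript. Apply a Haar rotation of the range of $P_s$, which has dimension $d'=d-s$, to the remainder. We compare the result with a standard Gaussian matrix on that space.

Write $\bar u=|w_s|\beta_s$ and $N=N_s$. Replacing the covariance of $u_s$ by the identity costs $O(\eta)$ in total variation. After this replacement, Gaussian integration gives
$$1+\chi^2=\mathbb E_Q\big[\exp(\bar u^\top Q\bar u)\,\det(I-NQNQ^\top)^{-(n-s-1)/2}\big],$$
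where $Q$ is Haar in dimension $d'$. In an eigenbasis of $N$,
$$-\log\det(I-NQNQ^\top)\le2\operatorname{tr}(NQNQ^\top)\le32\eta^2\sum_{a,b\le s}Q_{ab}^2 .$$
The variable $Q_{11}$ is symmetric, and its even moments are at most those of $\mathcal N(0,1/d')$. Cauchy–Schwarz and Jensen's inequality now give
$$1+\chi^2\le\big(\mathbb Ee^{2|\bar u|^2Q_{11}}\big)^{1/2}\big(\mathbb Ee^{32s^2n\eta^2Q_{11}^2}\big)^{1/2}\le e^{|\bar u|^4/d'}\big(1-64s^2n\eta^2/d'\big)^{-1/4}.$$
Since $\operatorname{TV}\le\min(1,\sqrt{\chi^2})$, the conditional distance is $O(\rho+|\bar u|^2/\sqrt d)$. By (6) and (7), $\mathbb E|\bar u|^2\lesssim dq\rho^{2s}+\rho^2$. The expected distance is therefore $O(\rho+\sqrt d\,q\rho^{2s})$ under either hypothesis.

### B.5 Conclusion

The data can be rebuilt from the transcript and remainder by a map that does not depend on $h$. Rotating the remainder as in B.4 applies to the rebuilt data an orthogonal matrix that fixes $f_1,\dots,f_s$. The independent Haar matrix $O$ absorbs this rotation.

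Thus $\mathcal L_0$ and $\mathcal L_1$ arise by applying the same Markov kernel to the transcript and rotated remainder. Replace that remainder by standard noise under each hypothesis, at the cost found in B.4. The distance that is left is the one in B.3. The triangle inequality completes the proof. ∎

## C Proof of Theorem 1, item 1

We use Le Cam's two-point bound. Suppose $\log R^2$ is constant under each of two priors, the two values differ by $D$, and the mixtures are within $2\alpha$ in total variation. Then every estimator errs by at least $D/2$, with probability at least $1/2-\alpha$, at some parameter.

In the example of Section 3, take
$$\eta=\min\{c\gamma\omega,\ s\tau/(1-\theta_0^2)\}$$
for a small constant $c$. Then $\mu\le\lambda$, and we may assume $2s\eta\le1$.

**The parameters lie in the class.** We have $\lambda+\Delta\le2\lambda$. For both types, $\|W_I\|^2\le\sum_{j\le s+1}|a_j|^2=\mu+2s\eta\le2\lambda$. This gives (2).

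For (3), let
$$u=\mu^{-1/2}e_0+\eta^{-1/2}\sum_{j=1}^st_je_j .$$
If all $t_j=1$, then $u$ is orthogonal to $a_1,\dots,a_s$. If $t_j=1-j/(s+1)$, then $u^\top a_j=1/(s+1)$ for all $j\le s+1$, so $u$ is orthogonal to every $a_j-\bar a$. For both types, therefore,
$$\operatorname{dist}\{e_0,\operatorname{Col}(W_I)\}^2\ge\frac{(u^\top e_0)^2}{|u|^2}\ge\frac1{1+s\mu/\eta}=\frac{\theta^2}{\theta^2+1-\theta_0^2}\ge\theta^2 .$$
The other joint loadings are orthogonal to $e_0,\dots,e_s$, so (3) holds.

**The mixtures are close.** Rotate $\operatorname{span}(e_1,\dots,e_d)$ by independent Haar matrices in the two datasets. This preserves the class and $R^2$. Let $\mathcal Q_{01}$ and $\mathcal Q_{10}$ be the resulting laws of the sample.

Define $\mathcal Q_{11}$ in the same way after appending $a_{s+1}$ to $W_{I1}$ in $\Phi_{01}$. This auxiliary parameter need not lie in the class. By (4), both of its within-dataset covariances are of type 1. By symmetry,
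$$\operatorname{TV}(\mathcal Q_{01},\mathcal Q_{10})\le2\operatorname{TV}(\mathcal Q_{01},\mathcal Q_{11}).$$
If $d<s+10$, the Kullback–Leibler divergence between the last two laws is $O(n\eta^2)=O(c^2)$, even before rotation. Suppose now that $d\ge s+10$.

Reveal the rotation of dataset 2, which can only increase the distance. Before rotation, let $v$ be the coordinates of $x_1$ along $e_1,\dots,e_d$, and let $o$ collect all other coordinates of $(x_1,x_2)$. Only the score $b$ attached to $a_1$ in dataset 1 enters both $v$ and $o$. The law of $(b,o)$ is the same under $\mathcal Q_{01}$ and $\mathcal Q_{11}$.

Write $\mathbb E(b\mid o)=-\varrho\xi$, with $\xi$ standard normal and $\varrho>0$. The score $b$ enters $o$ only through the $e_0$ coordinate of $x_1$, with coefficient $\sqrt\mu$ and unit noise. Conditioning also on $z$ shows that $\varrho^2\le\mu/(1+\mu)$. Under $\mathcal Q_{h1}$, the law of $v$ given $o$ is $\mathcal N(g\xi e_1,I+M_h)$, where
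$$g^2=\eta\varrho^2\le\min(\eta,\eta^2/\theta^2),\qquad M_h=\eta(1-\varrho^2)e_1e_1^\top+\sum_{j=2}^sa_ja_j^\top+h\eta\,e_se_s^\top .$$
These matrices are tridiagonal, with absolute row sums at most $4\eta$. Given $\xi$, the vector $o$ is independent of $v$ and carries no information about $h$.

Lemma 2 thus applies, with $d\asymp p$, $\rho\lesssim c\omega$ and $q\lesssim\min(1,\omega/\gamma,\omega^2/\theta^2)$. It gives
$$\operatorname{TV}(\mathcal Q_{01},\mathcal Q_{11})\lesssim c\,\omega+c\min\{\sqrt p\,\omega^{2s-1},\ \sqrt n\,\omega^{2s},\ \sqrt p\,\theta^{-2}\omega^{2s+1}\},$$
with an implied constant free of $c$. By the definition of $\omega$, the minimum equals 1 and $\omega\le1$. Fix $c$ so that $\operatorname{TV}(\mathcal Q_{01},\mathcal Q_{10})\le2\alpha$.

**The targets are separated.** From $\Phi_{01}$ to $\Phi_{10}$, the numerator of $R^2$ rises from $r\lambda$ to $r\lambda+\Delta$. The denominator, which is at least $p$, rises by $\eta$. Hence
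$$D\ge\frac{\Delta}{2r\lambda}-\frac\eta p\ge\frac{\Delta}{2r\lambda}-\nu,\qquad \frac\Delta\lambda\asymp\min\Big(1,\frac{\gamma\omega}\tau\Big).$$
If $\Delta\ge4r\lambda\nu$, then $D\gtrsim\delta$ and we are done.

Otherwise $\delta\lesssim\nu$, and a simpler pair suffices. In each dataset take unit noise and mutually orthogonal loadings. Give the $s$ individual loadings squared length $\lambda$, and the joint loadings squared length $(1+t)\lambda$, for $t\in\{0,c'\nu\}$.

Changing $t$ amounts to rescaling $z$. By data processing, the Kullback–Leibler divergence is $O(c'^2)$, so a small $c'$ gives total variation at most $2\alpha$. Also $\partial_t\log R^2=(1-R^2)/(1+t)\gtrsim1$, so $D\gtrsim\nu$. All the parameters used have unit noise and individual rank $s$. ∎

## D Proof of Theorem 1, item 2

We work on the intersection of a bounded number of events. Each has probability as close to one as we wish, at the cost of larger constants, so the total failure probability is at most $\alpha$. We choose $L$ large and then $c_0$ small.

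Besides Chebyshev's inequality, we use Theorem II.13 of Davidson and Szarek (2001): for $a\le n'$, the singular values of an $n'\times a$ standard Gaussian matrix lie within $\sqrt a+u$ of $\sqrt{n'}$, with probability at least $1-2e^{-u^2/2}$. So in each group, the sample and population covariances of $(x_1,x_2)$ satisfy
$$\{1-O(\gamma)\}\mathbf C\preceq S\preceq\{1+O(\gamma)\}\mathbf C . \tag{9}$$

### D.1 The preliminary estimates

**Noise variances.** Fix a dataset and an $m$-dimensional space containing $\operatorname{Col}(\Sigma)$. Split $x=(x^\circ,x^\perp)$ along this space and its complement. Then $x^\perp$ is pure noise, independent of $x^\circ$ and of the other dataset. Let $S_\perp$ be its sample covariance.

By (9), the eigenvalues of $S_\perp$ are $\sigma^2+O(\gamma)$, and those of $S_{xx}$ are at least $\sigma^2-O(\gamma)$. By Cauchy interlacing, the sum of the $p-m$ smallest eigenvalues of $S_{xx}$ is $\operatorname{tr}S_\perp+O(m\gamma)$. Since $\operatorname{tr}S_\perp/(p-m)=\sigma^2+O(\nu)$ and $\gamma/(p-m)\lesssim\nu$,
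$$\hat\sigma_k^2=\sigma_k^2+O(\nu). \tag{10}$$

**Canonical variables.** Put $G_k=W_{Jk}^\top B_k$ and $\pi=\max_k\|\operatorname{Var}(z\mid x_k)\|$. We claim that
$$\operatorname{Var}(y_k)\preceq2I,\qquad G_k^\top G_k\asymp I,\qquad \|\operatorname{Var}(y_k\mid z)\|\lesssim\pi . \tag{11}$$
We have $I-\operatorname{Var}(z\mid x_k)=W_{Jk}^\top\mathbf C_k^{-1}W_{Jk}$. It follows that $\pi\le1-1/(3\kappa)$, and that the $r$th population canonical correlation is at least $1-\pi$.

One minus that correlation is the $r$th smallest eigenvalue associated with the Rayleigh quotient
$$\frac{\operatorname{Var}(\beta_1^\top x_1-\beta_2^\top x_2)}{\operatorname{Var}(\beta_1^\top x_1)+\operatorname{Var}(\beta_2^\top x_2)} .$$
By (9), the sample and population quotients agree within a factor $1+O(\gamma)$. For a unit vector $u\in\mathbb R^r$, the Courant–Fischer theorem therefore bounds the population quotient at $(B_1u,B_2u)$ by
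$$\{1+O(\gamma)\}\pi\le\min\{2\pi,\ 1-1/(6\kappa)\}.$$
At this point each variance in the denominator lies in $[1/2,2]$, by (9). The numerator is at least $u^\top\operatorname{Var}(y_k\mid z)u$. The denominator minus the numerator is $2(G_1u)^\top G_2u$, which is thus bounded below by a positive constant. Since $|G_ku|^2\le2$, this proves (11). Condition (3) was not used.

**The statistic $\hat T$.** Condition on group 1 from now on. Each column of the sample estimate of $U_1$ has covariance at most $4\mathbf C_1/n'$. Each entry of the unbiased estimate of $U_1^\top U_1$ therefore has variance
$$O\big(\|U_1\|^2\|\mathbf C_1\|/n+\operatorname{tr}(\mathbf C_1^2)/n^2\big)=O(\lambda^2/n). \tag{12}$$
The entries of the other block of $\hat T$ have variance $O(1/n)$. So $\|\hat T-T(\Phi)\|\lesssim\nu$, and the true parameter is feasible in Step 3 when $L$ is large.

### D.2 Spectral bounds

Fix a dataset $k$. Let $\ell_1\ge\dots\ge\ell_m\ge0$ be the leading eigenvalues of $\Sigma_k$, with unit eigenvectors $\phi_i$. Then $\ell_r\ge\lambda$. For $\ell_i>0$ put $D_i=W_{Jk}^\top\phi_i\phi_i^\top W_{Jk}/\ell_i$, and let sums run over these $i$. Lemma 1 gives
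$$\sum D_i=I,\qquad \sum D_i/\ell_i\preceq I/\tau. \tag{13}$$
Since $U_k=W_{Jk}G_l$,
$$\Psi_k(\zeta)=\operatorname{Var}(y_l\mid z)+G_l^\top\Big(\sum\frac{\zeta}{\ell_i+\zeta}D_i\Big)G_l . \tag{14}$$

Define
$$a_k=\min(\ell_{r+1},\gamma),\qquad b_k=\Big\|\sum\frac{\ell_iD_i}{(\ell_i+\gamma)^2}\Big\|,\qquad v=\max_k\Big(\frac1\lambda+\frac{a_k}\tau+b_k\Big).$$
Using the first relation in (13) for $i\le r$ and the second for $i>r$ gives
$$\Big\|\sum\frac{\gamma D_i}{\ell_i+\gamma}\Big\|\le\frac1\lambda+\frac{a_k}\tau,\qquad b_k\le\frac1\lambda+\frac{a_k^2}{\gamma^2\tau}. \tag{15}$$
Next, $\operatorname{Var}(z\mid x_k)=\sum\sigma_k^2D_i/(\ell_i+\sigma_k^2)$. Considering $\ell\le\gamma$ and $\ell>\gamma$ separately shows that
$$\frac{\sigma_k^2}{\ell+\sigma_k^2}\le\frac{2\gamma}{\ell+\gamma}+\frac{4\kappa\ell}{(\ell+\gamma)^2}.$$
Hence $\pi\lesssim v$. With (11), (14) and (15), this gives
$$\|\Psi_k(\zeta)\|+\|\partial_\zeta\Psi_k(\zeta)\|\lesssim v\qquad\text{for }\zeta\asymp\gamma . \tag{16}$$

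### D.3 The ridge statistics

We show that, for all $k$ and $j$,
$$|\hat\zeta_{kj}-jL\gamma|\le L\gamma/4,\qquad \|\hat\Psi_{kj}-\Psi_k(\hat\zeta_{kj})\|\lesssim\nu v . \tag{17}$$
The proof eliminates the pure noise coordinates, as in Paul (2007). Until its last sentence, the implied constants do not depend on $L$.

For large $L$ and small $c_0$, (9) and (10) give $t\in[1/2,2\kappa]$ and $S_{xx}-tI\succeq\gamma I$. Let $Z$ and $Y$ be the group 2 data matrices of $x_k^\perp$ and $(y_l,x_k^\circ)$, with subjects as columns. They are independent. Put
$$H=I-Z^\top(ZZ^\top-n'tI)^{-1}Z,\qquad h=\operatorname{tr}H/n',\qquad \varphi(x)=x/(x-t).$$
The eigenvalues of $H$ are $1$ and the numbers $1-\varphi(x)$, where $x$ ranges over the eigenvalues of $S_\perp$. On $[t+\gamma,\infty)$, the function $\varphi$ is positive, decreasing and $O(1/\gamma)$. Consequently,
$$h=1-O(\gamma),\qquad \|H\|_F^2\lesssim n+p/\gamma^2\lesssim n,\qquad |\hat h-h|\lesssim m/(n\gamma)\lesssim\nu .$$
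The last bound uses interlacing. In particular $\hat\zeta_{kj}=jL\gamma+O(\gamma)$, which gives the first part of (17).

Write $Y=\Gamma^{1/2}Y_0$, where $\Gamma$ is the covariance of $(y_l,x_k^\circ)$ and $Y_0$ is standard Gaussian with $r+m$ rows. Given $Z$, each entry of $Y_0HY_0^\top/n'-hI$ has mean zero and variance at most $2\|H\|_F^2/n'^2$. So, for some deterministic $\varepsilon\asymp\nu$,
$$(1-\varepsilon)\hat h\,\Gamma\preceq YHY^\top/n'\preceq(1+\varepsilon)\hat h\,\Gamma . \tag{18}$$

For $u\in\mathbb R^r$, the number $\hat h\,u^\top\hat\Psi_{kj}u$ is the minimum over $\beta$ of the sample mean of $(u^\top y_l-\beta^\top x_k)^2$ minus $t|\beta|^2$. Minimize first over the coefficients of $x_k^\perp$. With $w=(u,-\beta^\circ)$, this gives
$$\hat h\,u^\top\hat\Psi_{kj}u=\min_{\beta^\circ}\{w^\top YHY^\top w/n'-t|\beta^\circ|^2\}.$$
In the population, for $\zeta>0$,
$$u^\top\Psi_k(\zeta)u=\min_{\beta^\circ}\{w^\top\Gamma w-(\sigma_k^2-\zeta)|\beta^\circ|^2\}.$$
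Put $\zeta_\pm=\sigma_k^2-t/\{(1\pm\varepsilon)\hat h\}$. By (10), $\zeta_\pm=\hat\zeta_{kj}+O(\nu)$, and so $\zeta_\pm\ge\gamma$ for large $L$. Then (18) gives
$$(1-\varepsilon)\Psi_k(\zeta_-)\preceq\hat\Psi_{kj}\preceq(1+\varepsilon)\Psi_k(\zeta_+).$$
Fixing $L$ and applying (16) proves (17).

### D.4 Extrapolation

Mark quantities computed from $\hat\Phi$ by primes. Relations (13)–(15) hold for them too. By Step 3 and (17),
$$\|T-T'\|\lesssim\nu,\qquad \|\Psi_k(\hat\zeta_{kj})-\Psi_k'(\hat\zeta_{kj})\|\lesssim\nu v . \tag{19}$$
The first bound gives $\|G_k'\|\lesssim1$ and $G_1'^\top G_2'=G_1^\top G_2+O(\nu)$. So the singular values of $G_k'$ are also of order one.

Choose the dataset $k$ that attains the maximum in the definition of $v$, and drop its index. Put $\eta=\gamma\omega\le\gamma$. We first show that
$$v\lesssim\frac1\lambda+\frac a\tau+\frac{(\eta+a)(\eta+a')}{\gamma^2\tau}. \tag{20}$$
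By (14), the increment of $\Psi$ between the first two points $\hat\zeta_{kj}$ has norm of order $\gamma b$. That of $\Psi'$ has norm of order $\gamma b'$. Thus (19) gives $b\lesssim b'+v/\sqrt p$.

If $p$ exceeds a suitable constant, the last term can be absorbed into $v=1/\lambda+a/\tau+b$. Then $v\lesssim1/\lambda+a/\tau+\min(b,b')$, and (15) gives (20). If $p$ is below that constant, then $\eta\asymp\gamma$, and (20) follows from $b\le1/\lambda+1/\tau$.

Now let $E=\Psi-\Psi'$. By (14), $E(\zeta)\prod_{i\le m}(\zeta+\ell_i)(\zeta+\ell_i')$ is a matrix polynomial of degree at most $2m$. Interpolate it at the $2m+1$ points $\hat\zeta_{kj}$. By (17), the Lagrange basis polynomials are bounded at $\eta$. Therefore
$$\|E(\eta)\|\lesssim\nu v\prod_{i\le m}\frac{(\gamma+\ell_i)(\gamma+\ell_i')}{(\eta+\ell_i)(\eta+\ell_i')}.$$
The ratio $(\gamma+\ell_i)/(\eta+\ell_i)$ is at most $2$ for $i\le r$. It is at most $2\gamma/(\eta+a)$ for $i=r+1$, and at most $1/\omega$ for the other $s-1$ indices. The primed ratios obey the corresponding bounds. With (20), we obtain
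$$
\begin{aligned}
\|E(\eta)\|&\lesssim\frac{\nu}{\omega^{2s-2}}\Big(\frac{\gamma^2}{\eta^2\lambda}+\frac{\gamma^2}{\eta\tau}+\frac1\tau\Big)\\
&=\frac\eta\tau\Big(\frac{\theta^2}{\sqrt p\,\omega^{2s+1}}+\frac1{\sqrt n\,\omega^{2s}}+\frac1{\sqrt p\,\omega^{2s-1}}\Big)\le\frac{3\eta}\tau .
\end{aligned}
$$

By (13) and (14), $\|\Psi(\eta)-\operatorname{Var}(y_l\mid z)\|\lesssim\eta/\tau$ under both parameters. Since $G_l^\top G_l=\operatorname{Var}(y_l)-\operatorname{Var}(y_l\mid z)$,
$$\|G_l^\top G_l-G_l'^\top G_l'\|\lesssim\nu+\eta/\tau .$$
If $l=1$, the same bound follows for $G_2$ from
$$G_2^\top G_2=(G_1^\top G_2)^\top(G_1^\top G_1)^{-1}(G_1^\top G_2),$$
because $G_1^\top G_2=\operatorname{Cov}(y_1,y_2)$ is part of $T$. Finally,
$$\|W_{J1}\|_F^2/\lambda=\operatorname{tr}\{(G_2^\top G_2)^{-1}U_1^\top U_1/\lambda\}.$$
So the true and fitted values of this quantity differ by $O(\nu+\eta/\tau)$. Both lie in $[r,\kappa r]$, so their logarithms differ by $O(\delta)$. The total sample variance estimates $\operatorname{tr}\mathbf C_1$ with relative error $O(\nu)$, by Chebyshev's inequality. ∎

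## E Proof of Theorem 2

The last pair in Appendix C can be formed for any $K$, and it gives the lower bound.

For the upper bound, compute canonical variables $y_2,y_3$ for datasets 2 and 3 from group 1. They satisfy (11), whose proof did not use (3). With $G_k$ as in D.1, we have $\operatorname{Cov}(y_2,y_3)=G_2^\top G_3$ and $\operatorname{Cov}(x_1,y_k)=W_{J1}G_k$ for $k=2,3$. Hence
$$\|W_{J1}\|_F^2=\operatorname{tr}\{\operatorname{Cov}(y_2,y_3)^{-1}\operatorname{Cov}(y_2,x_1)\operatorname{Cov}(x_1,y_3)\}.$$
Estimate the first two covariances from group 2 and the third from group 3. The first has error $O(\nu)$ and, by (11), a bounded inverse. The product of the other two has norm $O(\lambda)$ and, as in (12), error $O(\lambda\nu)$.

The resulting estimate of $\|W_{J1}\|_F^2$ has relative error $O(\nu)$. Divide it by the total sample variance of dataset 1, and report 1 if the result is undefined or not positive. This estimates $R^2$ with relative error $O(\nu)$, with probability at least $1-\alpha$. ∎
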